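# A Complexity-Action Law for Estimating the Learning Capability of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how many examples are needed to predict, before training, the test loss that a nonlinear network will reach. The network has $K$ parameters and follows the gradient flow of its population loss for a time $\tau$. The features have an unknown sub-Gaussian distribution, the labels are arbitrary, and no convexity is assumed. If the action $S$ bounds the length of the learning trajectory, then

$$K^{\,1-\exp(-\Theta(\sqrt{\tau S}))}$$

examples are necessary and sufficient. The upper bound holds for a broad class of analytic architectures, and the lower bound already holds for a single neuron. With no restriction on the trajectory the answer is $K^{1-\exp(-\Theta(\tau^{3/4}))}$. In particular, a sample of size $K/\log K$ predicts the learning curve up to a time of order $(\log\log K)^{4/3}$, and in the worst case no further.

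## I. Introduction

Dutta and Rakshit [1] proposed to estimate the learning capability of a network before it is trained, using tensors that couple the architecture to the dataset. Building on the diffusion metric of [2], they also proposed a correspondence between a complexity and the action of the learning trajectory. Their tensors are defined in the limit of infinitely many examples. This leaves open how much of the local geometry is needed to determine the outcome of training, and how many examples are needed to measure it.

For linear models much is known. The variance explained by the best linear predictor can be estimated from far fewer examples than are needed to learn it [3, 4, 5]. For an unknown bounded covariance and bounded coefficients, Kong and Valiant [5] showed that about $K^{1-\sqrt\epsilon}$ examples are necessary and sufficient for accuracy of order $\epsilon$. They also treated the Gaussian logistic model, and they listed richer models and losses as an open direction. Limits on extrapolation are known for counting unseen species [6] and for population ridge regression curves [7]. For nonlinear networks, the classical theory computes learning curves when the teacher and the input distribution are given [8]. We know of no earlier determination of the sample cost of predicting a nonconvex training run.

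The paper shows that this cost is governed by the action. Write the least sufficient sample size as $K^{1-\gamma}$, and call $\mathcal C=\log(1/\gamma)$ the complexity. The main result is

$$\mathcal C^2\asymp \tau S .$$

This complexity differs from the divergence used in [1], and no result of [1] is assumed.

The upper bound rests on the fact that a slowly moving gradient flow is analytic in a large disc of complex time, even near strongly unstable saddles. Its proof uses Shilnikov's mixed boundary conditions [9] together with complex time, a device familiar from parabolic equations [10]. The other ingredients are Butcher's trees [11], Hoeffding's U-statistics [12], and the known loss of accuracy in analytic continuation along a channel [13]. The time scale that appears is also the scale of the cubic-regularized Newton method [14].

The lower bound passes a signal through a chain of hidden directions. It draws on staircase functions [15], on chain constructions in optimization [16], and on the second moment method for overlaps [17]. Its new element is a moving window that erases the chain behind the signal, which allows the exponent $3/4$ to be attained.

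Section II sets up the problem. Section III expresses the derivatives of the learning curve through architecture-dataset tensors and estimates them. Sections IV and V give the upper and lower bounds. Section VI combines them into the Complexity-Action law, and Section VII concludes. Proofs are in the Appendix.

## II. Mathematical background

An example is a pair $(\Phi,y)$ with unknown distribution $P$. Here $y$ is a label, and $\Phi$ is a $k\times K$ matrix whose rows are feature vectors. The parameters $\alpha\in\mathbb R^K$ act through the $k$ pre-activations $\Phi\alpha$, and the test loss is

$$f(\alpha)=\mathbb E\,\ell(\Phi\alpha,y).$$

The known function $\ell$ contains the nonlinear part of the architecture and the loss. A first-layer neuron corresponds to a row that holds the input in that neuron's block of coordinates. A weight in a higher layer corresponds to a constant row. The number $k$ is fixed and $K$ is large. For a fixed $\Lambda\ge1$, two conditions are imposed.

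*Condition 1:* For every $y$, the real function $\ell(\cdot,y)$ extends to an entire function with $|\ell(u+iv,y)|\le\Lambda e^{\Lambda|v|^2}$ for $u,v\in\mathbb R^k$.

*Condition 2:* $(\mathbb E|\Phi v|^p)^{1/p}\le\Lambda\sqrt p\,|v|$ for all $v\in\mathbb R^K$ and $p\ge2$.

Condition 1 holds for two-layer erf or sine networks with fixed output weights, bounded labels and squared error. It also holds for any bounded measurable loss, with any depth and activation, once Gaussian noise of fixed variance is added to the $k$ pre-activations.

The letters $c,C$ denote positive constants that depend only on $\Lambda$ and $k$, unless stated otherwise. By Condition 2 there is a constant $r>0$ with $\mathbb E e^{2\Lambda|\Phi v|^2}\le2$ for $|v|\le2r$. Hence $f$ is holomorphic and bounded by $2\Lambda$ on $|\operatorname{Im}\alpha|<2r$. Cauchy's estimates give

$$|f|\le2\Lambda,\qquad |\nabla f|+\|\nabla^2f\|+\|\nabla^3f\|\le C\qquad\text{for }|\operatorname{Im}\alpha|\le r. \tag{1}$$

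The norm of a tensor is its largest absolute value on unit vectors.

Training starts from a known point $\alpha(0)$. The trajectory, the learning curve and the action are defined by

$$\dot\alpha=-\nabla f(\alpha),\qquad L_P(t)=f(\alpha(t)),\qquad S_P=\int_0^\tau|\dot\alpha|\,dt. \tag{2}$$

This flow is the low-temperature limit of one-pass stochastic gradient descent (SGD). The gradient of a single example has second moment at most $CK$. By Gronwall's inequality, SGD with learning rate $\eta\le1$ and batch size $b$ follows (2) with mean squared error at most $Ce^{C\tau}(\eta^2+\eta K/b)$.

The diffusion metric of [1, 2] lies between $I$ and $2I$, so $S_P$ equals the kinetic term of the action in [1] up to a factor $\sqrt2$. Since $\dot L_P=-|\dot\alpha|^2$, the Cauchy–Schwarz inequality gives

$$S_P\le\sqrt{2\Lambda\tau}. \tag{3}$$

Fix an accuracy $\epsilon\in(0,1/10]$. Let $N^*(K,\tau,S)$ be the least $N$ for which some estimator $\hat L$, computed from $N$ independent examples, satisfies

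$$\Pr\big(|\hat L-L_P(\tau)|\le\epsilon\big)\ge2/3$$

for every $P$ that obeys Condition 2 and has $S_P\le S$.

## III. Architecture-dataset tensors & learning curve

Define the architecture-dataset tensors $A^{(D)}=\nabla^Df(\alpha(0))$ for $D\ge0$. Given a tree $\mathcal T$, place $A^{(D)}$ at each vertex of degree $D$ and contract indices along the edges. The result is a scalar $I_{\mathcal T}$.

**Identity 1:** Write $L_P(t)=\sum_j a_j(P)t^j$ near $t=0$. Then (See A)

$$a_j(P)=\frac{(-1)^j}{j!}\sum_{\mathcal T}I_{\mathcal T}.$$

The sum runs over the $j!$ trees on $\{0,\dots,j\}$ in which each vertex $i\ge1$ is joined to exactly one smaller vertex.

For linear least squares, $A^{(2)}$ is a multiple of the architecture-dataset matrix of [1], and the higher tensors vanish. Only paths then contribute, and these are the quantities estimated in [5]. In general, split the sample into $M$ equal groups, and use the empirical tensor of group $i$ at vertex $i$. This gives unbiased estimators $\hat a_0,\dots,\hat a_{M-1}$.

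**Lemma 1:** For $M\le N\le K$ and $j<M$, (See B)

$$\operatorname{Var}\hat a_j\le\frac{(CM)^{9M}}{K}\Big(\frac KN\Big)^M.$$

The factor $1/K$ appears because a tree has one edge fewer than it has vertices. It makes estimation possible with $N\ll K$.

## IV. Analyticity of the learning trajectory

By (1), the learning curve is analytic in a strip of constant width. Continuation along that strip would use $e^{C\tau}$ coefficients. The symmetry of the Hessian gives a much larger domain.

**Lemma 2:** There is a constant $c_0>0$ such that, whenever

$$(1+w)\int_{t_0-w}^{t_0+w}|\dot\alpha|\,dt\le c_0,$$

the curve $L_P$ extends holomorphically to the disc $|t-t_0|<w$, with $|L_P|\le2\Lambda$. (See C)

The Hessian may have negative eigenvalues of order one, so nearby trajectories may separate by a factor $e^{cw}$ on this interval. The lemma only requires that the given trajectory be short.

**Theorem 1:** Let $\tau,S\ge1$, and let $M=\lceil e^{C\sqrt{\tau S}}\log(1/\epsilon)\rceil$ with $C$ sufficiently large. (See D)

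*Part 1.* Suppose that $P$ and $P'$ obey Condition 2 and have action at most $S$. If $|a_j(P)-a_j(P')|\le2^{-M}$ for all $j<M$, then $|L_P(\tau)-L_{P'}(\tau)|\le\epsilon$.

*Part 2.* If $\log K\ge M^2$, then

$$N^*(K,\tau,S)\le\big\lceil K^{1-1/(2M)}\big\rceil.$$

Thus $M$ scalar invariants at the initial point determine the outcome of training to accuracy $\epsilon$, in every dimension.

## V. Hidden learning trajectories

The lower bound concerns the *phase neuron*. It has one feature vector $x$, outputs $(\cos\langle\alpha,x\rangle,\sin\langle\alpha,x\rangle)$, and is fitted by least squares to $(\cos y,\sin y)$. Thus $k=1$ and

$$\ell(u,y)=1-\cos(u-y).$$

A change of the initial point can be absorbed into the labels, so we may choose it freely. All constants in this section are absolute.

Let $m\ge3$, let $\nu$ be a small constant, and let $\rho>0$ satisfy

$$\rho^2\le\nu/2,\qquad m\rho^3\le\nu/100. \tag{4}$$

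Split the parameters as $\alpha=(\theta,\beta,\alpha_0,\dots,\alpha_m)$. The coordinates $\theta,\beta$ are scalars, and each block $\alpha_j$ has dimension $d=\lfloor(K-2)/(m+1)\rfloor$. Any remaining coordinates are unused. Choose a unit vector $v_j$ in each block, with $v_0$ known and the others hidden. Put

$$u_j=\langle v_j,\alpha_j\rangle,\qquad q=\sum_j|\alpha_j|^2,\qquad n=\nu/\rho^2.$$

Initially $\alpha_0=5\rho v_0$, and all other coordinates vanish.

Define

$$\psi(z)=e^{1/2}\cos z-1,\qquad\chi(z)=e^{1/2}\sin z,\qquad\chi_3(z)=\tfrac12e^2\sin2z-\chi(z).$$

Let $X_0,\dots,X_m$ be independent. The vector $X_j$ is supported on blocks $j-1$ and $j$. Its density relative to the standard Gaussian on those blocks is

$$1+\tfrac1{100}\psi(z_{j-1})\chi(z_j)-\tfrac1{10}\chi_3(z_j), \tag{5}$$

where $z_i$ is the coordinate along $v_i$. This density lies between $0$ and $2$. For $j=0$, only block $0$ is used and the middle term is omitted. We call this the *full* chain. The *cut* chain is identical, except that $X_m$ is standard Gaussian.

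With $\xi$ standard normal and $\zeta$ independent and uniform on $[0,2\pi]$, set

$$W=\mathbb E\Big[\cos(\xi\rho\theta+\zeta)\exp\Big(-\tfrac12\sum_j\big(1+\cos(\xi j/n+\zeta)\big)|\alpha_j|^2\Big)\Big],$$

and

$$\begin{aligned}
F_0&=-\sin(\rho^2\theta)+4\rho W+\rho(1-e^{-q/2})-\mathbb E\sin\langle\alpha,X_0+\dots+X_m\rangle,\\
F&=F_0+\cos\beta-\rho^6(1-e^{-|\alpha_m|^2/2})\sin\beta.
\end{aligned} \tag{6}$$

The coordinate $\theta$ is a clock that moves a window of about $n$ blocks along the chain. Inside the window, each hidden direction excites the next one. Outside it, the weights decay. If the signal reaches the last block, it pushes $\beta$ off the maximum of $\cos\beta$.

**Lemma 3:** For either chain and any hidden vectors, there is a distribution $P$ whose test loss is $F/4$ plus a constant. That constant depends on neither the chain nor the vectors. Condition 2 holds with an absolute $\Lambda_0$. At time $\tau=16m/(\nu\rho)$: (See E)

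1. The action satisfies $S_P\le C(1+m\rho)$.
2. $F(\alpha(\tau))\le-1/2$ for the full chain, and $F(\alpha(\tau))\ge1/2$ for the cut chain.
3. The two learning curves have the same coefficients $a_j$ for all $j<2^m-1$.

**Lemma 4:** Let $v_1,\dots,v_m$ be independent and uniform on the sphere. If $d\ge Cm$ and $N\le d^{\,1-2^{1-m}}/32$, then the laws of $N$ examples under the two chains are at total variation distance less than $1/3$. (See F)

Training restores the signal to full strength at every link. For an observer with few examples, the correlation with the signal is instead squared at every link.

**Theorem 2:** Consider the phase neuron with $\Lambda\ge\Lambda_0$. There are constants $S_0,c,C$ such that, for $S_0\le S\le\sqrt\tau$, $m=\lfloor c\sqrt{\tau S}\rfloor$ and $K\ge Cm^2$, (See G)

$$N^*(K,\tau,S)\ge\frac{K^{1-2^{1-m}}}{64m}.$$

## VI. Complexity-Action law

Define the saving exponent $\gamma$ and the complexity $\mathcal C$ by

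$$\gamma(\tau,S)=1-\limsup_{K\to\infty}\frac{\log(1+N^*(K,\tau,S))}{\log K},\qquad\mathcal C(\tau,S)=\log\frac1{\gamma(\tau,S)}.$$

The value $S=\infty$ means that the trajectory is unrestricted. In the next statement, constants may also depend on $\epsilon$.

**Theorem 3:** The upper bounds below hold for every architecture satisfying Condition 1. The lower bounds hold for the phase neuron with $\Lambda\ge\Lambda_0$. (See H)

*Part 1.* For $S_0\le S\le\sqrt\tau$,

$$c\sqrt{\tau S}\le\mathcal C(\tau,S)\le C\sqrt{\tau S}.$$

*Part 2.* For $\tau\ge S_0^2$,

$$c\,\tau^{3/4}\le\mathcal C(\tau,\infty)\le C\tau^{3/4}.$$

*Part 3.* For all large $K$,

$$\begin{aligned}
N^*(K,\tau,\infty)&\le\big\lceil Ke^{-\frac12\sqrt{\log K}}\big\rceil&&\text{if }1\le\tau\le c(\log\log K)^{4/3},\\
N^*(K,\tau,\infty)&\ge cK/\log\log K&&\text{if }\tau\ge C(\log\log K)^{4/3}.
\end{aligned}$$

By (3), Part 1 extends up to the largest possible order of the action. The same law describes how many derivatives of the learning curve are needed. Theorem 1 shows that $e^{C\sqrt{\tau S}}$ derivatives suffice, and Lemma 3 shows that $e^{c\sqrt{\tau S}}$ do not, even when they are known exactly.

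## VII. Conclusion

For every fixed training time, the learning capability of a network in this class can be estimated from a number of examples that is sublinear in the number of parameters. The saving exponent decays exponentially in the geometric mean of the training time and the action, and this rate is optimal.

The results concern a fixed number of pre-activations and the low-temperature limit of SGD. The lower bound proves optimality over the class of architectures, and a particular architecture or data distribution may be easier. The bounds count examples. The last step of the estimator evaluates a fixed function of $M$ numbers, and no bound on its computational cost is claimed.

## Appendix

### A. Identity 1

*Proof:*

Along the flow, the time derivative of $\nabla^Df$ is minus the contraction of $\nabla^{D+1}f$ with $\nabla f$. Differentiating a tree therefore changes its sign and attaches a new leaf to each vertex in turn. Start from the single vertex $f$ and differentiate $j$ times. ∎

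### B. Lemma 1

*Proof:*

Consider a complete contraction of tensors along a connected multigraph with $V$ vertices and $E$ edges. Its absolute value is at most

$$K^{E-V+1}\times\text{(product of the tensor norms)}. \tag{7}$$

To see this, choose a spanning tree and expand every other edge in an orthonormal basis. Each of the $K^{E-V+1}$ terms is a tree contraction with unit vectors in its remaining slots. Contracting the leaves one at a time bounds it by the product of the norms.

Let $B^{(D)}=\nabla_\alpha^D\ell(\Phi\alpha(0),y)$ be the tensor of one example, where $D\le M$. For unit vectors $v_i$, Cauchy's estimate gives

$$|B^{(D)}[v_1,\dots,v_D]|\le CD^D\prod_i|\Phi v_i|.$$

By Hölder's inequality and Condition 2, the right side has $L^2$ norm at most $b_D=C(CM)^{2D}$. Hence $\|\mathbb EB^{(D)}\|\le b_D$ and $\|\mathbb E[B^{(D)}\otimes B^{(D)}]\|\le b_D^2$.

Fix a tree with $V\le M$ vertices, and let $N_0=\lfloor N/M\rfloor$. Its estimator is an average over choices of one example from the group of each vertex. The fraction of pairs of choices that agree exactly on a vertex set $J$ is at most $N_0^{-|J|}$. If $J$ is empty, the two terms are independent.

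Otherwise, their expected product is a contraction on two copies of the tree glued along $J$. This graph is connected, with $2V-2$ edges and $2V-|J|$ vertices. By (7), the variance is at most

$$(CM)^{8M}\sum_{J\ne\emptyset}N_0^{-|J|}K^{|J|-1}\le\frac{(CM)^{8M}}K\Big(1+\frac K{N_0}\Big)^M.$$

Finally, $1+K/N_0\le3MK/N$, and $\hat a_j$ is, up to sign, an average of tree estimators. ∎

### C. Lemma 2

*Proof:*

Translate $t_0$ to $0$, and let $s=\int_{-w}^w|\dot\alpha|\,dt$. Choose $t_*\in[-w,w]$ with $|\dot\alpha(t_*)|\le s/(2w)$. Put

$$\alpha_*=\alpha(t_*),\qquad H=\nabla^2f(\alpha_*),\qquad G(u)=\nabla f(\alpha_*+u)-Hu.$$

For small $c_0$ we have $5s\le r$. By (1), $G$ is $Cs$-Lipschitz on the complex ball $|u|\le5s$, and $|G(0)|\le s/(2w)$.

Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $H$ onto its nonnegative and negative eigenvalues. The function $u=\alpha-\alpha_*$ satisfies $\dot u=-Hu-G(u)$, and $|u|\le s$ on $[-w,w]$. Set $b_+=\Pi_+u(-w)$ and $b_-=\Pi_-u(w)$. Variation of constants from the two ends gives

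$$\begin{aligned}
u(t)={}&e^{-(t+w)H}b_++e^{-(t-w)H}b_-\\
&-\int_{-w}^te^{-(t-z)H}\Pi_+G(u(z))\,dz-\int_w^te^{-(t-z)H}\Pi_-G(u(z))\,dz.
\end{aligned} \tag{8}$$

Keep $b_\pm$ fixed, and read (8) for complex $|t|\le w$, integrating along straight segments. In the first integral $\operatorname{Re}(t-z)\ge0$, and in the second $\operatorname{Re}(t-z)\le0$. Since $H$ is real and symmetric, every exponential in (8) has norm at most one on the relevant subspace.

Consider functions that are continuous on the closed disc, holomorphic inside it, and bounded by $5s$. On this set, the right side of (8) is bounded by

$$2s+4w\big(s/(2w)+5Cs^2\big)\le5s,$$

and it has Lipschitz constant at most $4Cws\le1/2$. Both inequalities hold when $c_0$ is small. Hence (8) has a holomorphic solution in this set.

The same contraction estimate on $[-w,w]$ shows that this solution agrees there with the trajectory. Composing it with $f$ and using (1) proves the lemma. ∎

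### D. Theorem 1

*Proof:*

*Part 1.* Let $\Omega$ be the union of the open discs, with centres in $[0,\tau]$ and radii at most $\tau$, that satisfy the hypothesis of Lemma 2 for both distributions. Two intersecting discs share a real interval. Thus $h=L_P-L_{P'}$ is single-valued and holomorphic on $\Omega$, with $|h|\le4\Lambda$.

Let $\delta(t)$ be the distance from $t$ to $\partial\Omega$. Both flows exist for all real times and have bounded speed. Therefore $\delta\ge w_0$ on $[0,\tau]$, for a constant $w_0\in(0,1]$.

Set $g=(|\dot\alpha|+|\dot\alpha'|)\mathbf 1_{[0,\tau]}$, and let $g^*$ be its centred Hardy–Littlewood maximal function. Lemma 2 applies at $t$ whenever $1\le w\le\min(t,\tau-t)$ and $4w^2g^*(t)\le c_0$. Together with $\delta\ge w_0$, this gives

$$\frac1{\delta(t)}\le C\sqrt{g^*(t)}+\frac C{1+\min(t,\tau-t)}.$$

The maximal inequality states that $|\{g^*>\lambda\}|\le3\|g\|_1/\lambda$, and here $\|g\|_1\le2S$. Hence

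$$\int_0^\tau\sqrt{g^*}\,dt\le\int_0^\infty\min(\tau,6S/x^2)\,dx=2\sqrt{6\tau S}.$$

Since $\tau,S\ge1$, it follows that

$$\int_0^\tau\frac{dt}{\delta(t)}\le C\sqrt{\tau S}. \tag{9}$$

Let $D_0$ be the closed disc $|t|\le w_0/4$. The hypothesis on the first $M$ coefficients, and Cauchy's estimate for the remaining ones, give $|h|\le4\Lambda\,2^{1-M}$ on $D_0$.

Let $\omega$ be the harmonic function on $\Omega\setminus D_0$ with boundary values $1$ on $\partial D_0$ and $0$ on $\partial\Omega$. Comparison with the annulus $w_0/4<|t|<w_0$ gives $\omega(w_0/2)\ge1/2$. For real $t\in[w_0/2,\tau]$, Harnack's inequality gives

$$\Big|\frac d{dt}\log\omega(t)\Big|\le\frac2{\min(\delta(t),t/2)}.$$

By (9), $\omega(\tau)\ge e^{-C_1\sqrt{\tau S}}$ for a constant $C_1$. The maximum principle for $\log|h|$, in the form of the two-constants theorem [18], now yields

$$|h(\tau)|\le4\Lambda\,2^{-(M-1)\omega(\tau)}.$$

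This is at most $\epsilon$ when the constant in the definition of $M$ is large enough.

*Part 2.* Take $N=\lceil K^{1-1/(2M)}\rceil$. Lemma 1 gives $\operatorname{Var}\hat a_j\le(CM)^{9M}e^{-M^2/2}$. By Chebyshev's inequality, the event

$$|\hat a_j-a_j(P)|<2^{-M-1}\quad\text{for all }j<M \tag{10}$$

fails with probability at most $M4^{M+1}(CM)^{9M}e^{-M^2/2}$. This is below $1/3$, because $M$ exceeds a large constant.

Define $\hat L$ as the supremum of $L_{P'}(\tau)$ over all $P'$ that obey Condition 2, have $S_{P'}\le S$, and satisfy (10) in place of $P$. Set $\hat L=0$ if there is no such $P'$. The strict inequalities make $\hat L$ a measurable function of the $\hat a_j$.

On the event (10), the true $P$ is a candidate. By Part 1, every candidate has final loss within $\epsilon$ of $L_P(\tau)$. ∎

### E. Lemma 3

*Proof:*

*The distribution.* For a standard normal $Z$,

$$\begin{aligned}
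\mathbb E\psi(Z+iu)&=\cosh u-1,\\
\mathbb E\chi(Z+iu)&=i\sinh u,\\
\mathbb E\chi_3(Z+iu)&=i(\cosh u-1)\sinh u.
\end{aligned} \tag{11}$$

The identity $\mathbb E[e^{iuZ}g(Z)]=e^{-u^2/2}\mathbb Eg(Z+iu)$ then shows that $X_0+\dots+X_m$ has characteristic function

$$\varphi(\alpha)=e^{-q+|\alpha_m|^2/2}\prod_{j=0}^m(1+iR_j), \tag{12}$$

where

$$R_j=\Big[\tfrac1{100}(\cosh u_{j-1}-1)-\tfrac1{10}(\cosh u_j-1)\Big]\sinh u_j.$$

Here $u_{-1}=0$, and $R_m=0$ for the cut chain.

Apart from a constant, $F$ is a sum of terms $-a\,\mathbb E\cos(\langle\alpha,x\rangle-y)$ with $a>0$. Sines and changes of sign are obtained by shifting $y$. The exponential factors are characteristic functions of Gaussian features. For $W$, take $\xi\rho$ as the $\theta$-coordinate of $x$, and take conditionally independent Gaussians of variance $1+\cos(\xi j/n+\zeta)$ in block $j$.

The weights $a$ sum to $3+5\rho+2\rho^6\le4$. Let $P$ choose each term with probability $a/4$, and choose $(x,y)=(0,0)$ otherwise. Then $f=F/4$ plus a constant that depends only on $\rho$.

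Each $X_j$ is centred, because $R_j$ has no linear term. Its density is at most twice the Gaussian density, and each block occurs in at most two of these independent vectors. Their sum is therefore sub-Gaussian with an absolute constant. The same is true of the other mixture components, which proves Condition 2.

*Reduced equations.* Rescale time by a factor four, so that we follow the gradient flow of $F$ until $t=4m/(\nu\rho)$. The subspace where $\alpha_j=u_jv_j$ for all $j$ is invariant. Write

$$u_j=20\rho U_j,\qquad s=\rho t,\qquad p=n\rho\theta.$$

Primes denote derivatives in $s$. Work for now in the region where all $|U_j|\le1$ and $q\le3000\nu$.

In this region $|R_j|\le C\rho(u_{j-1}^2+u_j^2)$, so $\sum_j|R_j|\le C\rho q$. By (12), $\varphi=1+O(q)$ and $\operatorname{Im}\varphi=O(\rho q)$. Logarithmic differentiation gives

$$\partial_{u_j}\operatorname{Im}\varphi=O(\rho q)u_j+(1+O(q))\partial_{u_j}R_j+(1+O(q))\partial_{u_j}R_{j+1},$$

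with $R_{m+1}=0$. Averaging over $\zeta$ and $\xi$ gives

$$|W|\le q,\qquad|\partial_\theta W|\le\rho q,\qquad\partial_{u_j}W=-\big(\tfrac12e^{-(p-j)^2/(2n^2)}+O(q)\big)u_j.$$

Set $\lambda_j=2e^{-(p-j)^2/(2n^2)}-1$. For a sufficiently small absolute $\nu$, the equations become

$$U_j'=(\lambda_j+e_0)U_j+0.1(1+e_1)U_{j-1}^2+0.2(1+e_2)U_jU_{j+1}-3(1+e_3)U_j^2. \tag{13}$$

The errors $e_i$ depend on $j$ and $s$, and satisfy $|e_i|\le0.01$. The coupling to $\beta$ is included in $e_0$, and $U_{-1}=U_{m+1}=0$. For the cut chain, $U_m$ and $\beta$ vanish identically, and (13) holds for $j<m$.

The clock obeys $\dot\theta=\rho^2(\cos(\rho^2\theta)+O(q))$. Hence $|\rho^2\theta|\le8m\rho^3/\nu\le0.08$ throughout the run, and

$$\nu/2\le p'\le2\nu. \tag{14}$$

*The weights stay small.* Equation (13) preserves $U_j\ge0$. It also preserves $\max_jU_j\le1/2$, since at $U_j=1/2$ its right side is at most $0.505+0.076-0.742<0$.

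We have $\lambda_j\le-0.72$ unless $|p-j|<2n$, and there are at most $4n+1$ such exceptional indices. Summing (13) gives

$$\Big(\sum_jU_j\Big)'\le-\frac12\sum_jU_j+4n+1.$$

The sum starts at $1/4$, and $n\ge2$. Thus $\sum_jU_j\le10n$, and $q\le200\rho^2\cdot10n=2000\nu$. By continuity, the trajectory never leaves the working region.

*The signal reaches the end of the full chain.* If $|p-j|\le n/2$, then $\lambda_j\ge0.76$. If also $U_j\le1/5$, then (13) gives

$$U_j'\ge0.14\,U_j+0.099\,U_{j-1}^2. \tag{15}$$

In particular, $U_j$ cannot cross $1/5$ downwards while $|p-j|\le n/2$.

Let $s_j$ be the time at which $p=j$. By (14), $s_j-s_{j-1}\ge1/(2\nu)\ge100$ for small $\nu$, and $s_{m+1}\le3m/\nu$. Initially $U_0(s_0)=1/4$.

Suppose that $U_{j-1}(s_{j-1})\ge1/5$. During $[s_{j-1},s_j]$, both indices $j-1$ and $j$ lie within $n/2$ of $p$, so $U_{j-1}$ stays at least $1/5$. By (15), $U_j$ grows at rate at least $0.0039$ until it reaches $1/5$. Hence $U_j(s_j)\ge1/5$. By induction, $U_m\ge1/5$ on $[s_m,s_{m+1}]$.

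*The final loss.* The last coordinate obeys

$$\dot\beta=\sin\beta+b\cos\beta,\qquad b=\rho^6(1-e^{-u_m^2/2}),$$

so it remains in $[0,\pi]$. On $[0,\pi/2]$ we have $\dot\beta\ge\max(b,\sin\beta)$. On $[\pi/2,3]$ we have $\dot\beta\ge0.1$.

For the full chain, $b\ge\rho^8$ on $[s_m,s_{m+1}]$, so $\beta\ge\rho^8$ at the end of that interval. It then reaches $3$ within a further time $C\log(1/\rho)$, and never falls below $3$ again. The remaining time is at least $m/(\nu\rho)$, which is enough for small $\nu$.

For both chains,

$$|F_0|\le8m\rho^3/\nu+C\rho q\le0.1. \tag{16}$$

At the final time, $\cos\beta\le\cos3<-0.98$ for the full chain, while $\cos\beta=1$ for the cut chain. This proves assertion 2.

*The action.* Now fix $\nu$. Since $\dot\beta\ge-\rho^6$ and $0\le\beta\le\pi$, the total variation of $\beta$ is at most $\pi+2\rho^6\tau\le C$.

Let $\bar\alpha$ denote all the other coordinates. They satisfy $|\dot{\bar\alpha}+\nabla F_0|\le\rho^6$, and hence

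$$|\dot{\bar\alpha}|^2\le-2\dot F_0+\rho^{12}.$$

Since $q\le100(m+1)\rho^2$, (16) also gives $|F_0|\le Cm\rho^3$. Therefore $\int|\dot{\bar\alpha}|^2dt\le Cm\rho^3$. By the Cauchy–Schwarz inequality, the length of $\bar\alpha$ is at most $Cm\rho$. This proves assertion 1.

*The Taylor coefficients.* For fixed $m$ and $\rho$, induction in (13) gives $U_j=O(t^{2^j-1})$ as $t\to0$. Along the full trajectory, the two vector fields differ by $O(U_{m-1}^2+U_m)=O(t^{2^m-2})$, and the two loss functions differ by $O(U_m)$. By Gronwall's inequality, the trajectories differ by $O(t^{2^m-1})$, and so do the learning curves. This proves assertion 3. ∎

### F. Lemma 4

*Proof:*

Give the observer, for each $j=1,\dots,m$, a set $\mathcal D_j$ of $N$ independent copies of $X_j$. These suffice to simulate $N$ examples, because everything else in the construction has a known law. The two chains give the same law to $\mathcal D_1,\dots,\mathcal D_{m-1}$.

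Work under the full chain. Let $\mathbb E_0$ denote expectation when $\mathcal D_j$ is standard Gaussian, and let $\mathcal L_j(v)$ be its likelihood ratio given the hidden vectors. For two choices $v,v'$, put $Q_j=\langle v_j,v_j'\rangle$, so that $Q_0=1$.

By (11), the Hermite expansions of $\psi,\chi,\chi_3$ begin in degrees $2,1,3$. If the expansion of $g$ begins in degree $p$, and $Z,Z'$ are standard normals with correlation $Q$, then $|\mathbb Eg(Z)g(Z')|\le|Q|^p\,\mathbb Eg(Z)^2$. Apply this to (5). The cross terms vanish because $\mathbb E\psi(Z)=0$, and we obtain

$$\mathbb E_0\,\mathcal L_j(v)\mathcal L_j(v')\le\exp\big(NQ_{j-1}^2|Q_j|+N|Q_j|^3\big). \tag{17}$$

Let $\langle\cdot\rangle_j$ denote the average over independent draws $v,v'$ from the posterior given $\mathcal D_1,\dots,\mathcal D_j$. Under this posterior, the vectors with index greater than $j$ remain independent and uniform. Define

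$$Z_j=\langle\mathcal L_j(v)\rangle_{j-1},\qquad E_j=\frac1d\log\big\langle e^{dQ_j^2/8}\big\rangle_j,\qquad\sigma=\frac Nd\le\frac1{32}.$$

Given the earlier data, $Z_j$ is the density of $\mathcal D_j$ relative to the Gaussian law. Thus $\Pr(Z_j\le1/d)\le1/d$. Bayes' formula and (17) give

$$\mathbb E\big[e^{dE_j}\mathbf 1_{Z_j>1/d}\,\big|\,\mathcal D_{<j}\big]\le d\,\Big\langle\exp\big(dQ_j^2/8+NQ_{j-1}^2|Q_j|+N|Q_j|^3\big)\Big\rangle_{j-1}. \tag{18}$$

The exponent is at most $\frac38dQ_j^2+2\sigma^2dQ_{j-1}^4$. In this average $Q_j$ is independent of $Q_{j-1}$. The even moments of $\sqrt d\,Q_j$ are at most those of a standard normal, so $\langle e^{3dQ_j^2/8}\rangle_{j-1}\le2$.

To bound the other factor, put $Y=Q_{j-1}^2\in[0,1]$.

- If $Y\le16E_{j-1}$, then $2\sigma^2dY^2\le512\sigma^2dE_{j-1}^2$.
- If $Y>16E_{j-1}$, then $2\sigma^2dY^2\le dY/16\le dY/8-dE_{j-1}$. By the definition of $E_{j-1}$, this case contributes at most $1$ to the average.

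Hence (18) is at most $4d\exp(512\sigma^2dE_{j-1}^2)$. By Markov's inequality, with probability at least $1-2m/d$,

$$E_j\le512\sigma^2E_{j-1}^2+\kappa\quad\text{for all }1\le j<m,\qquad\kappa=\frac{\log(4d^2)}d.$$

Put $\mu=1024\sigma^2$, so that $\mu\le d^{-2^{2-m}}\le1$. Since $E_0=1/8$ and $2\kappa\le1$, induction gives

$$E_j\le\max\big(\mu^{2^j-1},2\kappa\big).$$

As $\mu^{2^{m-1}-1}\le1/d$, we conclude that $E_{m-1}\le2\kappa$ on this event.

Now condition on $Q_m$ in (17), and apply Jensen's inequality with the power $8\sigma|Q_m|\le1$. On the same event,

$$\mathbb E_0Z_m^2\le\mathbb E\exp\big(8NE_{m-1}|Q_m|+N|Q_m|^3\big)\le\mathbb E\exp\big(|Q_m|\log(2d)+d|Q_m|^3/32\big),$$

where $Q_m$ is the inner product of two independent uniform unit vectors. As $d\to\infty$, the last exponent tends to zero in probability. It is also bounded by $dQ_m^2/8+o(1)$, so the exponential is bounded in $L^2$. The last expectation therefore tends to $1$, uniformly in $m$ and $N$.

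For the cut chain, the conditional density of $\mathcal D_m$ is $1$. Since $\mathbb E_0|Z_m-1|\le(\mathbb E_0Z_m^2-1)^{1/2}$, the total variation distance is at most $2m/d+o(1)$. This is below $1/3$ when $d\ge Cm$ with $C$ large. ∎

### G. Theorem 2

*Proof:*

Take $m=\lfloor c\sqrt{\tau S}\rfloor$ and $\rho=16m/(\nu\tau)$. Then

$$\rho\le Cc\sqrt{S/\tau},\qquad m\rho\le Cc^2S,\qquad m\rho^3\le Cc^4S^2/\tau.$$

Since $S\le\sqrt\tau$, a small $c$ ensures (4). Choosing $S_0$ large then ensures that $m\ge3$ and, by Lemma 3, that $S_P\le S$ for both chains.

The final losses of the two chains lie on opposite sides of a known threshold, each at distance at least $1/8>\epsilon$ from it. A successful estimator would therefore identify the chain with probability at least $2/3$ under both hypotheses. This requires total variation distance at least $1/3$.

For $K\ge Cm^2$ with $C$ large, Lemma 4 applies and $d\ge K/(2m)$. Hence

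$$N^*>\frac{d^{\,1-2^{1-m}}}{32}\ge\frac{K^{1-2^{1-m}}}{64m}.\qquad∎$$

### H. Theorem 3

*Proof:*

Theorem 1 gives $\gamma\ge1/(2M)$, and Theorem 2 gives $\gamma\le2^{1-m}$. Taking logarithms proves Part 1.

For Part 2, use $S=\sqrt{2\Lambda\tau}$ in Theorem 1, which covers every distribution by (3). Use $S=\sqrt\tau$ in Theorem 2.

For Part 3, suppose first that $\tau\le c(\log\log K)^{4/3}$ with $c$ small. Then $M^2\le\log K$ for large $K$, and Theorem 1 gives the upper bound.

For the lower bound, take $\tau_1=C(\log\log K)^{4/3}$ and $S=\sqrt{\tau_1}$. If $C$ is large, then $2^{m-1}\ge\log K$, while $m=O(\log\log K)$. Theorem 2 gives $N^*\ge K/(64em)$.

For $\tau>\tau_1$, multiply the features by $\sqrt{\tau_1/\tau}$ and divide the initial point by the same factor. This preserves Condition 2 and the information in the sample. The new loss at time $\tau$ equals the old loss at time $\tau_1$, so the same lower bound holds. ∎
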